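# The Approximation Threshold of TCP/IP Equilibrium With Static Link Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*—When congestion prices are the only link costs, an equilibrium of TCP and minimum-cost routing maximizes aggregate utility. We determine how much tractability survives when link costs also have a static component. We consider populations of infinitesimal single-path sources with logarithmic utility and explicitly listed paths. On every network, a convex program yields a state in which TCP is in equilibrium and every source uses a path within a factor $\sqrt2$ of minimum cost. Any fixed larger factor is attainable in polynomial time, with an arbitrarily small tolerance in the TCP equations. Any smaller factor is PPAD-hard, even with a small constant tolerance. If static costs never exceed a fraction $\sigma$ of a path's cost, the threshold is exactly $2/(\sqrt{1+\sigma}+\sqrt{1-\sigma})$. For $\alpha$-fair utilities with rational $\alpha\in(0,1)$ and unrestricted static costs, every constant factor is PPAD-hard.**

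***Index Terms*—Congestion control, convex programming, PPAD, routing, TCP-AQM/IP.**

## I. Introduction

With routes held fixed, the equilibrium of TCP and active queue management (AQM) solves a utility maximization problem [2], [3]. Wang, Li, Low, and Doyle [1] extended this interpretation to minimum-cost routing. In their model, link $l$ costs $ap_l+b\tau_l$, where $p_l$ is its congestion price and $\tau_l$ is a constant. For $b=0$, they proved that any TCP/IP equilibrium maximizes utility over rates and routes. They also showed on a ring that $b=0$ is unstable and that a static component restores stability.

They left general networks with $a,b>0$ open, asking in particular whether an equilibrium then solves some optimization problem. The difficulty is that TCP responds to price, while IP responds to price plus static cost. We ask how close to equilibrium any efficiently solvable problem can come, and find the exact answer for logarithmic utility.

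### A. Summary

As in the continuous ring model of [1], sources are infinitesimal and each uses one path (Section II). This removes the packing obstruction behind the NP-hardness result of [1], and an equilibrium always exists (Section III). We measure approximation by the largest ratio between the cost of a source's path and that of its cheapest alternative.

Suppose static cost is at most a fraction $\sigma$ of each path's cost, whatever the routing. The value $\sigma=1$ imposes no restriction. For logarithmic utility, the threshold is

$$\lambda^*(\sigma)=\frac{2}{\sqrt{1+\sigma}+\sqrt{1-\sigma}}.\tag{1}$$

An explicit convex program attains this ratio (Section IV). Every smaller ratio is PPAD-hard, even on acyclic graphs with at most two paths per source (Section V).

In particular, $\lambda^*(1)=\sqrt2$, and $\lambda^*(\sigma)=1+\sigma^2/8+O(\sigma^4)$ for small $\sigma$. Simply ignoring static costs gives the guarantee $1/(1-\sigma)$. At $\sigma=1/2$, that guarantee is $2$, whereas (1) is about $1.035$. Since $\lambda^*(\sigma)>1$ for all $\sigma>0$, an arbitrarily small static share already makes equilibrium hard to compute.

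### B. Related Work

The closest work is by Pongsajapan and Low [4]. They showed that delay-insensitive utilities are not in general maximized when $b>0$, and identified delay-sensitive utilities that are. Cominetti and Guzmán [5] obtained a convex program for Markovian multipath routing. Their rates respond to total delay minus the smallest propagation delay, so the extra static cost of a longer path counts as congestion. Markets with transaction costs have a convex program when those costs are paid out of the buyer's budget [6].

In each of these positive results, static cost enters the demand. We keep the rate equation of [1], in which it does not. He, Chiang, and Rexford [7] studied stability under other timescales. We know of no earlier approximation threshold for this model.

Routing equilibria are known to be PPAD-hard with nonseparable travel times [8]. Here all sources have the same utility and see the same additive link costs. We reduce from Pure-Circuit [9], which has also given constant inapproximability for Fisher markets [10]. Two ideas come from market reductions: auxiliary agents that regulate prices [11], and amplification of a local failure of monotonicity [12].

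Writing a complementarity problem as the minimization of its gap is standard [13]. The new ingredients are a bid function that makes this minimization convex and an amplifier that works up to exactly the same ratio.

## II. Model

We write $z_+=\max(z,0)$, and $|y|$ for the sum of the entries of a vector $y\ge0$.

### A. Network

A network is a directed graph with $L$ links, capacities $c_l>0$, and static costs $\tau_l\ge0$. For $a>0$, we divide link costs by $a$ and absorb $b/a$ into $\tau_l$, so that link $l$ costs $p_l+\tau_l$.

Class $i$ is a population of mass $w_i>0$ with a common origin, a common destination, and a nonempty list $\mathcal P_i$ of acyclic paths. Paths of different classes are regarded as distinct. As in [1], the $L\times K$ link-path incidence matrix $H$ is given. The price, static cost, and cost of path $P$ are

$$q_P=\sum_{l\in P}p_l,\qquad \tau_P=\sum_{l\in P}\tau_l,\qquad d_P=q_P+\tau_P .$$

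### B. TCP-AQM/IP

All sources have the $\alpha$-fair utility, $U'(x)=x^{-\alpha}$ with $\alpha>0$ [14]. A source that sees price $q$ sends at rate $x(q)=q^{-1/\alpha}$. The logarithmic case $\alpha=1$ models Vegas and is the case used in [1, Section IV-D].

Let $n_P$ be the mass of sources on path $P$, and let $f_P$ be their total flow.

**Definition.** Let $0\le\gamma<1$. A *$\gamma$-state* is a triple $(n,f,p)\ge0$ such that $\sum_{P\in\mathcal P_i}n_P=w_i$ for every class, $f_P=0$ whenever $n_P=0$, and

$$n_P>0\ \Longrightarrow\ q_P>0\ \text{ and }\ 1-\gamma\le \frac{f_P}{n_P\,x(q_P)}\le1+\gamma,\tag{2}$$

$$Hf\le c,\qquad p_l>0\ \Longrightarrow\ (Hf)_l\ge(1-\gamma)c_l .\tag{3}$$

It is a *$(\lambda,\gamma)$-equilibrium* if, in addition,

$$n_P>0\ \Longrightarrow\ d_P\le\lambda d_Q\quad\text{for every path }Q\text{ of the same class}.\tag{4}$$

A $0$-state is a TCP-AQM equilibrium for some routing. Every fixed point of the iteration in [1] is a $(1,0)$-equilibrium with integral $n$. The tolerance $\gamma$ is needed for computation because prices can be irrational.

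The network has *static share at most $\sigma$ at tolerance $\gamma$* if $\tau_P\le\sigma d_P$ for every path in every $\gamma$-state. This always holds for $\sigma=1$. A bound $\sigma<1$ holds, for instance, when every link carries one-hop traffic that has no other route and so keeps its price away from zero.

## III. Equilibrium With Static Link Costs

### A. Main Results

**Theorem 1.** For every $\alpha>0$, every network has a $(1,0)$-equilibrium.

Thus the search problems below always have solutions.

**Theorem 2.** Let $\alpha=1$ and $0<\sigma\le1$.

1. Suppose the static share is at most $\sigma$ at tolerance $0$. Then every optimal solution of the convex program (8) gives a $(\lambda^*(\sigma),0)$-equilibrium, once flows on paths of zero price are dropped.
2. Fix $\lambda>\lambda^*(\sigma)$. Given a rational $\gamma\in(0,1)$ and a rational network with static share at most $\sigma$ at tolerance $\gamma$, a $(\lambda,\gamma)$-equilibrium can be computed in time polynomial in the binary input length.

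**Theorem 3.** Let $\alpha=1$, $0<\sigma\le1$, and $1\le\lambda<\lambda^*(\sigma)$. There is a constant $\gamma>0$ for which finding a $(\lambda,\gamma)$-equilibrium is PPAD-hard on networks with static share at most $\sigma$ at tolerance $\gamma$. This holds even if the graph is acyclic, the endpoints of each class are joined by at most two paths, and all these paths are listed.

*Example 1: The origin of $\sqrt2$.* The following informal calculation guides the reduction. Consider a unit population with a fast path of static cost $0$ and a slow path of static cost $1$ whose price stays near zero.

When the fast price is just below $1/\lambda$, (4) forces everyone onto the fast path, with flow about $\lambda$. When it is somewhat above $\lambda$, everyone must take the slow path, where the population "spends" price times flow equal to $1$. Raising the fast price by $\lambda-1/\lambda$ against a flow of $\lambda$ takes a spending of $\lambda^2-1$. One population can therefore control a larger one when $\lambda^2-1<1$. □

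The same reduction applies to other utilities.

**Theorem 4.** Let $\alpha>0$ be rational and let static costs be unrestricted. On graphs as in Theorem 3, finding a $(\lambda,\gamma)$-equilibrium is PPAD-hard, for some constant $\gamma=\gamma(\alpha,\lambda)>0$, in each of these cases:

1. $\alpha<1$ and $\lambda\ge1$ is any constant.
2. $\alpha>1$ and $\lambda>1$ is sufficiently close to $1$. For $\alpha=2$, one may take $\lambda=1.1$.

We prove Theorem 1 next, Theorem 2 in Section IV, and Theorems 3 and 4 in Section V.

### B. Existence: Proof

Write $y^i=(f_P/w_i)_{P\in\mathcal P_i}$. A *bid function* for class $i$ is a continuous map $y\mapsto h(y)=(h_P(y))_{P\in\mathcal P_i}$, defined for nonzero $y\ge0$, such that

$$(y^0-y)\cdot h(y)\to+\infty\quad\text{as }y\to0$$

for every strictly positive $y^0$.

**Lemma 5.** Given a bid function for each class, there are $f,p\ge0$ that satisfy (3) with $\gamma=0$, have all $y^i\ne0$, and satisfy $q_P\ge h_P(y^i)$, with equality whenever $f_P>0$.

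*Proof:* Let $\mathcal X=\{f\ge0:Hf\le c\}$ and fix a strictly positive $f^0\in\mathcal X$. For small $\varepsilon>0$, the compact convex set

$$\mathcal X_\varepsilon=\{f\in\mathcal X:|y^i|\ge\varepsilon\text{ for all }i\}$$

contains $f^0$. Let $h(f)$ collect all bids. Apply Brouwer's theorem to the projection of $f+h(f)$ onto $\mathcal X_\varepsilon$. This gives an $f$ that maximizes $f'\mapsto h(f)\cdot f'$ over $\mathcal X_\varepsilon$. In particular,

$$\sum_i w_i\,(y^{0,i}-y^i)\cdot h(y^i)\le0 .$$

Each term is bounded below on $\mathcal X$ and tends to $+\infty$ as $y^i\to0$. Hence every $|y^i|$ has a positive lower bound independent of $\varepsilon$. For small $\varepsilon$, the added constraints are therefore slack, and $f$ solves the same linear program over $\mathcal X$. Take $p$ to be an optimal dual solution. □

*Proof of Theorem 1:* Let $\pi(y)$ be the unique solution of

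$$\sum_P y_P(\pi-\tau_P)_+^{1/\alpha}=1 .$$

It is continuous and satisfies $\pi(y)\ge|y|^{-\alpha}$. Hence $h_P=\pi-\tau_P$ is a bid function.

Take $(f,p)$ from Lemma 5 and set $n_P=f_Pq_P^{1/\alpha}$. These masses sum to $w_i$ in class $i$. Drop the flows on paths of zero price, which affects no link of positive price. The result is a $0$-state. Every path of class $i$ costs at least $\pi(y^i)$, with equality on used paths. □

## IV. A Convex Program

In this section $\alpha=1$. Here and in Appendix A, $\lambda$ denotes $\lambda^*(\sigma)$. Define $\beta\ge1$ by $\sigma=2\beta/(\beta^2+1)$. Then $\sqrt{1\pm\sigma}=(\beta\pm1)/\sqrt{\beta^2+1}$, so

$$(\lambda^2-1)\beta^2=1,\qquad \frac1\sigma=\frac{\beta^2+1}{2\beta}=\frac{\lambda^2\beta}{2}.\tag{5}$$

### A. Convex Bids

Fix a class. For $t\ge0$, define

$$g(t,\tau)=\begin{cases}\max(t,\tau),&t\le\beta\tau,\\ \lambda t,&t>\beta\tau,\end{cases}$$

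and let $g^+$ be its right limit in $t$. Both functions lie between $\max(t,\tau)$ and $\lambda\max(t,\tau)$.

The curve $t\mapsto(g(t,\tau_P)-\tau_P)_P$ starts at $0$, is nondecreasing and piecewise linear, and has finitely many jumps. Fill each jump with a line segment. We obtain continuous, nondecreasing, piecewise linear functions $k(s)$ and $t(s)$ of a parameter $s\ge0$, with

$$g(t(s),\tau_P)\le k_P(s)+\tau_P\le g^+(t(s),\tau_P).$$

Define

$$h_P(y)=\int_0^\infty\Bigl(1-\tfrac12\,y\cdot k(s)\Bigr)_+k_P'(s)\,ds,\qquad D_P=h_P+\tau_P.\tag{6}$$

The integral is finite and continuous for $y\ne0$, and infinite at $y=0$.

**Lemma 6.** Each $h_P$ is nonnegative and convex. For $y\neq0$, we have $y\cdot h(y)=1$ and

$$D_P\ge\frac1{\lambda|y|},\qquad h_P\le\lambda\Bigl(\max_Q\tau_Q+\frac2{|y|}\Bigr).\tag{7}$$

In particular, $h$ is a bid function.

*Proof:* The integrand in (6) is nonnegative and convex in $y$. Substituting $z=y\cdot k(s)$ gives

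$$y\cdot h(y)=\int_0^\infty(1-z/2)_+\,dz=1.$$

Let $S$ be a random variable with distribution function $\min(1,y\cdot k(s)/2)$, and let $T=t(S)$. Then $h_P=\mathbb E\,k_P(S)$, so

$$\mathbb E\,g(T,\tau_P)\le D_P\le\mathbb E\,g^+(T,\tau_P).$$

The distribution function of $T$ is

$$F(t)=\min\Bigl(1,\ \tfrac12\sum_Qy_Q\bigl(g^+(t,\tau_Q)-\tau_Q\bigr)\Bigr).$$

Now use $(t-\tau)_+\le g^+(t,\tau)-\tau\le\lambda t$. The upper bound gives $F(t)\le\lambda|y|t/2$, hence $D_P\ge\mathbb ET\ge1/(\lambda|y|)$. It also gives $h_P\le\lambda\mathbb ET$. The lower bound gives $T\le\max_Q\tau_Q+2/|y|$. This proves (7).

Finally, $(y^0-y)\cdot h(y)=y^0\cdot h(y)-1\to\infty$ as $y\to0$. □

The next lemma says that these bids nearly equalize path costs. It is proved in Appendix A.

**Lemma 7.** Let $y\neq0$. If $h_P>0$ and $\tau_P\le\sigma D_P$, then $D_P\le\lambda D_Q$ for every path $Q$ of the class.

### B. Proof of Theorem 2

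Consider the problem

$$\min_{f,p\ge0}\ c\cdot p\quad\text{s.t.}\quad Hf\le c,\qquad \sum_{l\in P}p_l\ge h_P(y^i)\ \text{ for all }i\text{ and }P\in\mathcal P_i.\tag{8}$$

It is convex by Lemma 6. Let $W=\sum_iw_i$. Since $\sum_Pf_Ph_P=W$, every feasible point satisfies

$$c\cdot p-W=p\cdot(c-Hf)+\sum_Pf_P(q_P-h_P).\tag{9}$$

All terms on the right are nonnegative, and Lemma 5 gives a point at which they vanish. The optimal value is therefore $W$, and these terms vanish at every optimum.

Take an optimum, set $n_P=f_Pq_P$, and drop the flows on paths of zero price. The masses in class $i$ sum to $w_i\,y^i\cdot h(y^i)=w_i$, so this is a $0$-state.

If $n_P>0$, then $h_P=q_P>0$ and $\tau_P\le\sigma d_P=\sigma D_P$. Lemma 7 gives

$$d_P=D_P\le\lambda D_Q\le\lambda d_Q$$

for every $Q$ in the class. This proves part 1. Part 2 follows by solving (8) approximately and rounding, as shown in Appendix B. □

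## V. Hardness

In this section $\lambda\ge1$ is an arbitrary constant. Theorems 3 and 4 both follow from one criterion.

**Proposition 8.** Let $\alpha>0$ be rational. Suppose positive rationals $\tau,A_0,A_1,B_0,B_1$, with $B_0<B_1$, satisfy

$$\lambda A_0<B_0+\tau,\qquad A_1>\lambda(B_1+\tau),\tag{10}$$

$$(B_1-B_0)\,x(B_1)>(A_1-A_0)\,x(A_0).\tag{11}$$

Then, for some constant $\gamma>0$, finding a $(\lambda,\gamma)$-equilibrium is PPAD-hard on graphs as in Theorem 3, with static share at most $\tau/(B_0+\tau)$ at tolerance $\gamma$.

### A. Pure-Circuit

An instance consists of nodes and gates, with cycles allowed. A solution gives each node a value in $\{0,1,\bot\}$, subject to these rules:

- A NOT gate has one input and a NOR gate has two. The output is $1$ if all inputs are $0$, and is $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

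Finding a solution is PPAD-complete, even when every node is the output of exactly one gate and the input of exactly one gate [9, Corollary 2.3].

We replace each PURIFY gate by a *negating* PURIFY gate followed by a NOT gate on each output. The negating gate has the same rule, except that it complements an input in $\{0,1\}$. Any solution of the new instance restricts to a solution of the original.

### B. Regulators and Switches

**Lemma 9.** Given $0<\ell<u$ and $\Lambda\ge0$, there are positive rationals $C,w$ such that the following holds in every $\gamma$-state, for all small enough $\gamma$. Suppose a class of mass $w$ has a single path $P$, and $P$ contains a link $l$ of capacity $C$ that carries at most $\Lambda$ of other traffic. Then $q_P>\ell$. If $p_l>0$, then also $q_P<u$.

*Proof:* Choose $C,w$ with $x(u)<(C-\Lambda)/w\le C/w<x(\ell)$. For small $\gamma$,

$$(1-\gamma)w\,x(q_P)\le C<(1-\gamma)w\,x(\ell).$$

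If $p_l>0$, then also

$$(1+\gamma)w\,x(q_P)\ge(1-\gamma)C-\Lambda>(1+\gamma)w\,x(u).$$

Both claims follow because $x$ is decreasing. □

We call this class a *regulator with window $(\ell,u)$*. If its path consists of $l$ alone, then $p_l>0$ by (2), so $\ell<p_l<u$. We then call $l$ a *toll link*.

Put $A=A_1-A_0$. By (10), $A>B_1-B_0$. By (10) and (11), we can choose positive rationals $\zeta,\kappa,\nu,\theta$, with $\theta^{1/\alpha}$ rational and $B:=B_1-B_0-\zeta>0$, such that

$$\lambda(A_0+\zeta)<B_0+\tau,\quad \kappa<x(B_1),\quad \nu>x(A_0),\quad \theta A\le B,\quad \theta\kappa>\nu .$$

Let $\psi=\kappa/\nu$. Then $\theta<1$ and $\theta\psi>1$.

A *switch of scale $(s,r)$* is a class of mass $rs^{1/\alpha}$. If all its sources see price $sq$, their nominal total flow is $r\,x(q)$. It has two paths of three links each:

- The *fast path* consists of a toll link with window $(sA_0,\,s(A_0+\zeta))$, an *input link*, and an exit link.
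- The *slow path* consists of a toll link with window $(sB_0,\,s(B_0+\zeta))$, an *output link* of capacity $r\kappa$, and an exit link of static cost $s\tau$.

All other static costs are zero. Each toll link is used only by its switch and its regulator, so we take $\Lambda$ to be the capacity of the middle link of that path. Each exit link is used only by its switch and has twice the capacity of the middle link. Its price is therefore zero when $\gamma<1/2$.

**Lemma 10.** For small enough $\gamma$, every $(\lambda,\gamma)$-equilibrium has these properties.

1. The fast flow is less than $(1-\gamma)r\nu$.
2. If the input price is zero, the slow flow is zero.
3. If the input price is at least $sA$, the output price is at least $sB$.

*Proof:* The fast price exceeds $sA_0$. The fast flow is thus at most $(1+\gamma)r\,x(A_0)<(1-\gamma)r\nu$, proving claim 1.

If the input price is zero, the fast cost is below $s(A_0+\zeta)$, while the slow cost exceeds $s(B_0+\tau)$. Their ratio exceeds $\lambda$, proving claim 2.

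For claim 3, the fast price is at least $sA_1$. Let $q$ be the price of the slow path. If the fast path is used, (4) gives $q+s\tau\ge sA_1/\lambda$, so $q>sB_1$ by (10). Otherwise the whole class uses the slow path, and

$$(1-\gamma)r\,x(q/s)\le r\kappa<(1-\gamma)r\,x(B_1).$$

Again $q>sB_1$. Subtracting the toll leaves an output price of at least $sB$. □

### C. The Network

*Proof of Proposition 8:* Apply Lemma 9 with $\Lambda=\nu$ to the *low window* $(A,2A)$ and to the *high window* $(3A,4A)$. Let $\bar C$ be the larger of the two capacities. For an integer $J\ge1$, set

$$M=\left\lceil\frac{4A}{\theta^JB}\right\rceil\le\frac{8A}{\theta^JB}.$$

Since $\theta\psi>1$, we can fix $J$ so that

$$\frac{\kappa\psi^J}{M}\ge\frac{\kappa B}{8A}(\theta\psi)^J>2\bar C .\tag{12}$$

**Step 1: Construction.** For each circuit node $v$, create a link $e_v$ and a chain of switches $j=0,\dots,J-1$ of scales $(\theta^j,\psi^j)$. The input of switch $0$ is $e_v$. The input of each later switch is the output of its predecessor.

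Add $M$ switches of scale $(\theta^J,\psi^J/M)$, all having the output of switch $J-1$ as their input. Call their output links the *final links* of $v$.

For each gate, join the final links of all its input nodes in series, forming its *trunk*. For each output node $v$ of the gate, attach $e_v$ to the end of the trunk. Add a regulator whose path is the trunk followed by $e_v$, and give $e_v$ the capacity supplied by Lemma 9. NOT and NOR gates use the low window. A negating PURIFY gate uses the low window for one output and the high window for the other.

The other traffic on $e_v$ is below $\nu$ by Lemma 10, as Lemma 9 requires. All capacities, masses, and static costs come from a finite set independent of the circuit. The network therefore has linear size, and one constant $\gamma>0$ meets all requirements.

**Step 2: Paths and static share.** Give every switch its own origin and destination. Make the output links of switches $0,\dots,J-1$ vertex-disjoint from all other input and output links.

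The input and output links then form disjoint directed trees: one tree per gate, and otherwise single links. Toll links enter these trees from origins that have no incoming links. Exit links leave them for destinations that have no outgoing links. Hence the graph is acyclic, and no path visits two trees.

The input and output of a switch lie in different trees. Each switch therefore has exactly its two stated paths, and each regulator has exactly one.

Only slow paths have static cost. In every $\gamma$-state, a slow path with static cost $s\tau$ has price above $sB_0$. The static share is thus at most $\tau/(B_0+\tau)$.

**Step 3: Amplification.** Take a $(\lambda,\gamma)$-equilibrium. Give $v$ the value $0$ if $p_{e_v}=0$, the value $1$ if $p_{e_v}\ge A$, and the value $\bot$ otherwise.

Suppose $v$ has value $1$. Since $\theta^jB\ge\theta^{j+1}A$, claim 3 of Lemma 10 applies along the whole chain. The final links of $v$ have total price at least $M\theta^JB\ge4A$.

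Suppose $v$ has value $0$. If switch $j$ has input price zero, its output link carries only the fast flow of the next stage. That flow is below

$$(1-\gamma)\psi^{j+1}\nu=(1-\gamma)\psi^j\kappa,$$

so the output price is zero by (3). By induction, the last $M$ switches have input price zero and send no slow flow. Each final link then carries only the flow of at most two regulators, at most $2\bar C$ in total. By (12), its price is zero for small $\gamma$.

**Step 4: Gates.** Let $Z$ be the total price of a trunk. By Step 3, $Z=0$ if all inputs of the gate are $0$, and $Z\ge4A$ if some input is $1$. Applying Lemma 9 to the path price $Z+p_{e_v}$ gives:

| Window | Output is $1$ if | Output is $0$ if |
|---|---|---|
| Low | $Z=0$ | $Z\ge2A$ |
| High | $Z\le2A$ | $Z\ge4A$ |

Thus NOT and NOR gates are satisfied, and a negating PURIFY gate complements any input in $\{0,1\}$. For an arbitrary input, either $Z\ge2A$ and its low output is $0$, or $Z<2A$ and its high output is $1$. The assignment solves the circuit. □

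### D. Proofs of Theorems 3 and 4

*Proof of Theorem 3:* By continuity, we may lower $\sigma$ to a rational in $(0,1)$ while keeping $\lambda<\lambda^*(\sigma)$. Put $\omega=\sqrt{1-\sigma}$. The positive root of $\sigma z^2+2\omega z=2$ is $\lambda^*(\sigma)$, so

$$\sigma\lambda^2+2\omega\lambda<2 .$$

Take

$$\tau=\sigma,\quad B_0=1-\sigma,\quad B_1=\omega/\lambda,\quad A_0=1/\lambda,\quad A_1=\lambda(B_1+\sigma).$$

Then $B_0/B_1=\lambda\omega<1$, and both conditions in (10) hold with equality. For $x(q)=1/q$, condition (11) reads $B_0/B_1+A_1/A_0<2$. Its left side is $2\omega\lambda+\sigma\lambda^2$, so it holds.

A small perturbation of $B_1,A_0,A_1$ makes them rational and makes (10) strict. Proposition 8 applies, with $\tau/(B_0+\tau)=\sigma$. □

*Proof of Theorem 4:* Take $\tau=1$, $B_0$ close to $0$, $A_0$ slightly below $1/\lambda$, and $A_1$ slightly above $\lambda(B_1+1)$. Then (10) holds, and (11) can be met whenever

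$$B_1^{\,1-1/\alpha}>\lambda^{1/\alpha}\bigl(\lambda(B_1+1)-1/\lambda\bigr).$$

If $\alpha<1$, the left side tends to infinity as $B_1\to0$, so every $\lambda$ works.

If $\alpha>1$, the inequality holds at $\lambda=1$ and $B_1=1/2$, and hence for nearby $\lambda$. For $\alpha=2$, $\lambda=1.1$, and $B_1=0.2$, the left side exceeds $0.447$ and the right side is below $0.432$. □

## VI. Conclusion

For infinitesimal sources with logarithmic utility, static link costs leave TCP/IP equilibrium approximable down to the ratio (1), and no further unless PPAD has polynomial-time algorithms. Under that assumption, no efficiently solvable optimization problem can play the role for $b>0$ that utility maximization plays for $b=0$ in [1]. Nor can any efficiently simulated deterministic protocol, however it damps its route updates, always beat (1) by a fixed margin in polynomially many steps.

Our positive results have limits. Theorem 1 does not settle existence for finitely many indivisible sources. Program (8) selects approximate equilibria and is not a utility maximization, and its polynomial-time solution uses explicit path lists. It remains open whether a distributed link-state protocol can attain (1), and what the exact threshold is for $\alpha>1$.

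## Appendix

### A. Proof of Lemma 7

We use $T$ and $F$ from the proof of Lemma 6. If $\tau_P\le\tau_Q$, then for every $t$,

$$g^+(t,\tau_P)\le\lambda\max(t,\tau_Q)\le\lambda g(t,\tau_Q),$$

and the claim follows. Otherwise, rescale all costs and $T$ so that $\tau_P=1$ and $\tau_Q=\rho<1$.

Let $\bar t=\min\{t:F(t)=1\}$. Since $h_P>0$, we have $\bar t\ge1$. Each function $(g^+(t,\tau)-\tau)/t$ is nondecreasing in $t$. Hence

$$F(t)/t\ \text{ is nondecreasing on }(0,\bar t\,].\tag{13}$$

**Case 1: $\bar t\ge\beta$.** Let $\phi(t)=\lambda g(t,\rho)-g^+(t,1)$. It suffices to show that $\mathbb E\,\phi(T)\ge0$.

For $t\ge\beta$, we have $\phi(t)\ge0$. On $[0,\beta)$, we have $g^+(t,1)=\max(t,1)$, and $\phi$ is nondecreasing. If the event $T<\beta$ has positive probability, (13) shows that the conditional law of $T$ on this event stochastically dominates the uniform law on $[0,\beta)$. It is therefore enough to show that $\int_0^\beta\phi\ge0$. This follows from (5), because

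$$\int_0^\beta\max(t,1)\,dt=\frac{\lambda^2\beta^2}{2},\qquad \int_0^\beta g(t,\rho)\,dt=\frac{\lambda\beta^2}{2}\bigl(\lambda\rho^2+1-\rho^2\bigr)\ge\frac{\lambda\beta^2}{2}.$$

**Case 2: $1\le\bar t<\beta$.** Now $D_P=m:=\mathbb E\max(T,1)$, and $m\ge1/\sigma=\lambda^2\beta/2$ by hypothesis. Put $\eta=\beta F(1)$ and $z=\beta/\bar t$. By (13), $F(t)\le\eta t/\beta$ on $[0,1]$, and $F(t)\ge\eta t/\beta$ on $[1,\bar t\,]$. Thus

$$\frac{\beta^2+1}{2\beta}\le m=\bar t-\int_1^{\bar t}F\le\bar t-\frac{\eta(\bar t^{\,2}-1)}{2\beta},$$

which rearranges to

$$(\beta-\bar t\,)^2\le(1-\eta)(\bar t^{\,2}-1).$$

The left side is positive, so $\eta<1$ and $(z-1)^2\le1-\eta$. Consequently,

$$\eta+2z\le4z-z^2\le4 .\tag{14}$$

Since $\eta<1$, the bound $F(t)\ge\eta t/\beta$ extends to $[1,\beta]$. Also, $F(t)\le t/\bar t$ for all $t\geq0$, by (13).

Suppose first that $\rho^2\ge1/(\lambda+1)$. We have $D_Q\ge\mathbb E\max(T,\rho)=m-\int_\rho^1F$. Therefore

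$$m-D_Q\le\frac{1-\rho^2}{2\beta}\le\frac{\lambda}{2\beta(\lambda+1)}=\Bigl(1-\frac1\lambda\Bigr)\frac{\lambda^2\beta}{2}\le\Bigl(1-\frac1\lambda\Bigr)m,$$

as required.

Suppose instead that $\rho^2\le1/(\lambda+1)$. Write

$$g(t,\rho)=\lambda\max(t,\rho)-(\lambda-1)\max(t,\rho)\,\mathbf 1[t\le\beta\rho].$$

Taking expectations gives

$$D_Q\ge\lambda m-\lambda\int_\rho^1F+(\lambda-1)\int_\rho^{\beta\rho}F-(\lambda-1)\beta\rho\,F(\beta\rho).$$

In the two integrals together, the coefficient of $F(t)$ is nonpositive for $t<1$ and nonnegative for $t>1$. We may therefore replace $F(t)$ in both by $\eta t/\beta$. Using also $F(\beta\rho)\le z\rho$, $m\ge\lambda^2\beta/2$, and (5), we obtain

$$\begin{aligned}\frac{2\beta}{\lambda}\Bigl(D_Q-\frac m\lambda\Bigr)&\ge1-\eta(1-\rho^2)+\frac{\lambda-1}{\lambda}\rho^2\bigl(\eta(\beta^2-1)-2\beta^2z\bigr)\\&=1-\eta+\rho^2\,\frac{(\lambda+2)\eta-2z}{\lambda(\lambda+1)} .\end{aligned}$$

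The last expression is affine in $\rho^2$ and positive at $\rho=0$. At $\rho^2=1/(\lambda+1)$, its product with $\lambda(\lambda+1)^2$ is at least

$$4(1-\eta)+3\eta-2z=4-\eta-2z,$$

which is nonnegative by (14). Hence $D_Q\ge m/\lambda$ throughout this range. □

### B. Proof of Theorem 2, Part 2

Here $\lambda>\lambda^*(\sigma)$ is the target ratio. If $\sigma=1$, put $\sigma'=1$. Otherwise, fix $\sigma'\in(\sigma,1)$ such that $\lambda^*(\sigma')<\lambda$ and the corresponding $\beta$ is rational. Use the bids (6) for $\sigma'$. They can be evaluated exactly in polynomial time in the fixed field $\mathbb Q(\lambda^*(\sigma'))$, since the integrand is piecewise linear with $O(K)$ pieces. Below, $\mathrm{poly}$ denotes a polynomial in the input length.

**Step 1: Solving the program.** Add bounds $p_l\le2^{\mathrm{poly}}$ to (8), large enough to retain the optima, which satisfy $p_l\le W/c_l$. The feasible set is then compact. By (7), for sufficiently large such bounds it contains a known ball of radius $2^{-\mathrm{poly}}$, centered at small positive flows and large prices.

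The ellipsoid method minimizes a linear function over a convex body, given a membership oracle and inner and outer balls, in time polynomial in their encoding lengths and the number of bits of accuracy [15, Section 4.3]. Moving its output slightly toward the center makes it feasible. For any $\varepsilon=2^{-\mathrm{poly}}$, we thus obtain a rational feasible point with $c\cdot p-W\le\varepsilon^2$.

**Step 2: Rounding.** Set every price $p_l\le\varepsilon$ to zero, obtaining $\hat p$. Then set to zero every flow with $f_P\le\varepsilon$ or $\hat q_P=0$, obtaining $\hat f$.

By (9), a link with $\hat p_l>0$ had slack below $\varepsilon$. It loses at most $K\varepsilon$ of flow, so (3) holds for small $\varepsilon$.

Also by (9), $\sum_{P\in\mathcal P_i}f_Pq_P\in[w_i,w_i+\varepsilon^2]$. Hence $e_i:=\sum_{P\in\mathcal P_i}\hat f_P\hat q_P$ satisfies $|e_i/w_i-1|\le2^{\mathrm{poly}}\varepsilon$, with a coefficient independent of $\varepsilon$. Setting $n_P=w_i\hat f_P\hat q_P/e_i$ gives a $\gamma$-state for small $\varepsilon$.

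**Step 3: Path costs.** Evaluate $h$ and $D$ at the unrounded flows. A surviving path satisfies $q_P-h_P<\varepsilon<q_P$, so $h_P>0$ and $\hat d_P\le D_P+\varepsilon$. Every path satisfies $\hat d_Q\ge D_Q-L\varepsilon$, and $D_Q\ge2^{-\mathrm{poly}}$ by (7).

If $\sigma<1$, the share assumption gives $\tau_P\le\sigma\hat d_P\le\sigma'D_P$ for a surviving path and small $\varepsilon$. If $\sigma=1$, then $\tau_P\le D_P$ holds automatically. Lemma 7 yields $D_P\le\lambda^*(\sigma')D_Q$, and so $\hat d_P\le\lambda\hat d_Q$ for small $\varepsilon$.

A single $\varepsilon=2^{-\mathrm{poly}}$ meets all these requirements. □
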